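\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ball}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\Vert\,#2)}

\title{Convergence of Iterative Proportional Markovian Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"odinger bridge solvers based on bridge matching alternately fit a forward and a backward Markov model and restart each from the data. This iteration, known as iterative proportional Markovian fitting, was conjectured to converge in general, with earlier proofs covering Gaussian or boundedly supported marginals. We prove the conjecture for all marginals with finite second moments, in every dimension, at every volatility, and from every initial coupling for which the iteration is defined. Convergence is in total variation on any time grid and weak in continuous time. We assume neither densities for the marginals nor finite entropy of the initial coupling, and the reference may be any controllable linear diffusion, however degenerate. We also exhibit a hypoelliptic reference for which the iteration has a continuum of wrong fixed points.
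\end{abstract}

\section{Introduction}

Schr\"odinger bridges are used in generative modelling \cite{debortoli}, unpaired translation \cite{shi,gushchin}, and trajectory inference \cite{chen}. In each case one has samples from two laws $\mu$ and $\nu$, and one seeks the process from $\mu$ to $\nu$ that is closest in relative entropy to a given reference.

A typical reference solves the stochastic differential equation (SDE)
\begin{equation}\label{eq:ref}
dX_t=AX_t\,dt+\sigma\,dB_t,\qquad 0\le t\le1,
\end{equation}
in $\R^d$. Brownian motion with volatility $\varepsilon$ corresponds to $A=0$ and $\sigma=\sqrt\varepsilon I$. Models with momentum have $\operatorname{rank}\sigma<d$ and are called degenerate. Iterative Markovian fitting (IMF) \cite{peluchetti,shi} starts from a coupling $\pi$ of $\mu$ and $\nu$. It joins the endpoints by bridges of the reference, fits a Markov process to these paths, and returns the endpoint law $\Phi\pi$ of the fitted process. Implementations alternate the direction of the fit and restart the fitted process from the data. They therefore compute
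\begin{equation}\label{eq:ipmf}
\pi_{2k+1}(dx,dy)=\nu(dy)\,(\Phi\pi_{2k})(dx\mid y),\qquad
\pi_{2k+2}(dx,dy)=\mu(dx)\,(\Phi\pi_{2k+1})(dy\mid x).
\end{equation}
Kholkin et al.\ \cite{kholkin} observed that each restart is a step of iterative proportional fitting (IPF, or Sinkhorn's algorithm), so that $\pi_0$ need not have the marginals $\mu$ and $\nu$. They named \eqref{eq:ipmf} \emph{iterative proportional Markovian fitting} (IPMF) and conjectured that it converges to the Schr\"odinger bridge in general.

The analyses of IMF and IPF do not combine directly. If $\pi^*$ denotes the solution, then $\Phi$ decreases $\KL{\pi}{\pi^*}$, whereas a restart decreases $\KL{\pi^*}{\pi}$. Both quantities can be infinite. Moreover, with unbounded supports a restart can move mass into the tails, and we have no uniform control of the moments of the iterates. In continuous time this means that the fitted drifts need not be uniformly bounded, even locally.

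\section{Related Work and Contributions}

\subsection{Related Work}

Convergence of IMF was proved in \cite{peluchetti,shi} for nondegenerate references, under regularity assumptions, from a coupling with the correct marginals and finite entropy. The version on a time grid is due to \cite{gushchin}. Exponential rates are known under log-concavity conditions at large time horizons \cite{silveri} and on finite state spaces \cite{sokolov}. The decrease of entropy under $\Phi$, which we use, comes from this line of work. For IPF, see \cite{ruschendorf,nutzwiesel}. The monotonicity of its marginal errors is a classical consequence of data processing \cite{nutz}.

The closest work is \cite{kholkin}, which treats IPMF with a Brownian reference. It proves exponential convergence in certain Gaussian settings and weak convergence for marginals with bounded support. To our knowledge the general case has remained open.

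In continuous time we use the relation between relative entropy and the energy of a Girsanov shift \cite{follmer}. For singular coefficients this relation concerns shifts in the range of $\sigma^\top$ \cite{ustunel,aydin}, and we enforce this by discarding the kernel of $\sigma$. We also use coupling by change of measure \cite{atw,guillin}. It is known that a Markov law with the bridges of the reference need not have the product form of a Schr\"odinger bridge unless the reference is suitably irreducible \cite{lrz,baradat}. Our counterexample shows that this occurs for a smooth hypoelliptic diffusion.

\subsection{Contributions}

\begin{enumerate}
\item We prove that IPMF converges, on every time grid and in continuous time, for all marginals with finite second moments (Section~\ref{sec:main} and Corollary~\ref{cor:linear}). On grids the result also covers nonlinear references on general state spaces.
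\item We show that IMF converges in relative entropy \emph{uniformly} over all couplings of $\mu$ and $\nu$, including those of infinite entropy (Theorem~\ref{thm:uniform}). This uniformity lets us treat the restarts as perturbations that vanish but need not be summable.
\item We show that smoothness of the transition densities cannot replace their positivity (Subsection~\ref{sec:counter}).
\end{enumerate}

\section{Notation}

The state space $E$ is Polish, and $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. For a signed measure, $\|\cdot\|$ is the total mass of its variation. For a path law $Q$, we write $Q_t$, $Q_{st}$ and $Q_J$ for the laws of $X_t$, $(X_s,X_t)$ and $(X_t)_{t\in J}$. The closed ball of radius $R$ about the origin is $\ball_R$, and $\sigma^\dagger$ is the pseudoinverse of $\sigma$. Constants $C$ may change from line to line.

The reference is a Markov process with transition densities $r_{st}(x,y)$ with respect to a $\sigma$-finite measure $\lambda$, and $r:=r_{01}$. At time $t$, its bridge from $x$ to $y$ has density
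\[
b_t(z\mid x,y):=r_{0t}(x,z)\,r_{t1}(z,y)/r(x,y).
\]
For a probability measure $\pi$ on $E\times E$, we let $P^\pi$ be the mixture of reference bridges with endpoint law $\pi$. The density of $P^\pi_t$ is denoted by $p_t$.

\section{Convergence for General Marginals}\label{sec:main}

This section defines the iteration and states the main theorems. Their ingredients are presented in Section~\ref{sec:tools}, and the proofs are in the appendix.

\begin{assumption}[Positive transition densities]\label{ass:pos}
For $0\le s<t\le1$, the function $r_{st}$ is continuous and strictly positive.
\end{assumption}

\begin{assumption}[Integrability]\label{ass:int}
There is $\pi^*\in\Pi(\mu,\nu)$ of the form
\begin{equation}\label{eq:star}
\pi^*(dx,dy)=f(x)g(y)r(x,y)\,\mu(dx)\nu(dy),\qquad f,g:E\to(0,\infty).
\end{equation}
Moreover, for some $\tau\in(0,1)$ there are nonnegative $W_0\in L^1(\mu)$ and $W_1\in L^1(\nu)$ such that, for all $x,y,x',y'$,
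\begin{equation}\label{eq:W}
\KL{b_\tau(\cdot\mid x,y)}{b_\tau(\cdot\mid x',y')}\le W_0(x)+W_0(x')+W_1(y)+W_1(y').
\end{equation}
\end{assumption}

The Schr\"odinger bridge is $P^*:=P^{\pi^*}$. It is Markov by \eqref{eq:star}. This definition agrees with entropic optimal transport (Appendix~\ref{app:background}) and remains meaningful for singular marginals.

\begin{assumption}[Linear reference]\label{ass:lin}
The reference is \eqref{eq:ref}, the Gramian $\Gamma_s:=\int_0^se^{At}\sigma\sigma^\top e^{A^\top t}dt$ is invertible for $s>0$, and $\mu,\nu$ have finite second moments.
\end{assumption}

Assumption~\ref{ass:lin} implies the first two for every $\tau$ (Proposition~\ref{prop:examples}). Since only $\sigma\sigma^\top$ matters, we take the columns of $\sigma$ to be linearly independent. There may be fewer than $d$ of them.

We consider two versions of the Markovian projection $M^\pi$. In the \emph{grid setting}, Assumptions~\ref{ass:pos} and~\ref{ass:int} hold, and we fix times $0=t_0<t_1<\dots<t_{N+1}=1$, one of which is $\tau$. Then $M^\pi$ is the law of the Markov chain on these times whose consecutive pairs are distributed as under $P^\pi$.

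In the \emph{continuous setting}, Assumption~\ref{ass:lin} holds and $\tau:=1/2$. Under $P^\pi$ the process has drift $AX_t+\sigma U_t$, where
\[
U_t:=\sigma^\top e^{A^\top(1-t)}\Gamma_{1-t}^{-1}\bigl(X_1-e^{A(1-t)}X_t\bigr).
\]
We require $\pi$ to have a finite first moment, so that this regression target is integrable. Then $M^\pi$ is the law of the solution of
\begin{equation}\label{eq:proj}
dX_t=v_t(X_t)\,dt+\sigma\,dB_t,\qquad v_t(z):=Az+\sigma u_t(z),\qquad u_t(z):=\E^{P^\pi}[U_t\mid X_t=z],
\end{equation}
that has the same one-time marginals as $P^\pi$. Appendix~\ref{app:linear} shows that this law exists, is unique, and is Markov.

In both settings $\Phi\pi:=M^\pi_{01}$. It has the same marginals as $\pi$.

\begin{definition}[Run of IPMF]
For even $n$, let $\rho_n:=\nu$ and let $q_n$ be the second marginal of $\pi_n$. For odd $n$, let $\rho_n:=\mu$ and let $q_n$ be the first marginal of $\pi_n$. A \emph{run} is a sequence $(\pi_n)_{n\ge0}$ that satisfies \eqref{eq:ipmf} and in which every step is defined. That is, $\rho_n\ll q_n$ and, in the continuous setting, each $\pi_n$ has a finite first moment.
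\end{definition}

\begin{remark}[Admissible initial couplings]
The conditions $\rho_n\ll q_n$ hold as soon as the marginals of $\pi_0$ dominate $\mu$ and $\nu$, because $\Phi\pi$ is equivalent to the product of its marginals. On a grid, the conditional law of an endpoint given the adjacent state has a positive density with respect to its marginal. In continuous time, $M^\pi_{st}$ is equivalent to $M^\pi_s\otimes M^\pi_t$ for $0<s<t<1$ by Girsanov's theorem, and the Markov property carries this to the endpoints. No uniform bound on the moments of a run is assumed.
\end{remark}

\begin{theorem}[Convergence on a grid]\label{thm:grid}
In the grid setting, every run satisfies
\[
\|\pi_n-\pi^*\|=\|P^{\pi_n}-P^*\|\longrightarrow0.
\]
\end{theorem}

\begin{theorem}[Convergence in continuous time]\label{thm:cont}
In the continuous setting, every run satisfies $\pi_n\to\pi^*$ weakly, and $P^{\pi_n}\to P^*$ weakly on $C([0,1];\R^d)$.
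\end{theorem}

\section{Applications}

\subsection{Brownian, Kinetic and Nonlinear References}

\begin{proposition}\label{prop:examples}
Assumptions~\ref{ass:pos} and~\ref{ass:int} hold in each of the following cases.
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:lin} holds and $\tau\in(0,1)$ is arbitrary.
\item[(ii)] Assumption~\ref{ass:pos} holds, and $\mu,\nu$ have finite second moments for the metric $\mathsf d$ of $E$. Each of $r_{0\tau},r_{\tau1},r$ lies between $C^{-1}e^{-C\mathsf d^2}$ and $C$, and $\sup_x\int e^{\mathsf d(x,z)^2/C}r_{0\tau}(x,z)\lambda(dz)<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases $r$ is bounded and $\log r\in L^1(\mu\otimes\nu)$, so $\pi^*$ exists by Theorem~\ref{thm:exist}. In case (i) the transition densities are nondegenerate Gaussians. The law $b_\tau(\cdot\mid x,y)$ is Gaussian with a fixed covariance and a mean linear in $(x,y)$, which gives \eqref{eq:W} with quadratic $W_0,W_1$.

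In case (ii), let $Z\sim b_\tau(\cdot\mid x,y)$. The entropy of this law relative to $r_{0\tau}(x,\cdot)$ is at most $\log(C/r(x,y))$. The Donsker--Varadhan inequality therefore gives $\E\,\mathsf d(x,Z)^2\le C(1+\mathsf d(x,y)^2)$. Furthermore,
\[
\log\frac{b_\tau(Z\mid x,y)}{b_\tau(Z\mid x',y')}\le C\bigl(1+\mathsf d(x,y)^2+\mathsf d(x',Z)^2+\mathsf d(Z,y')^2\bigr).
\]
Taking expectations gives \eqref{eq:W} with $W_0=W_1=C(1+\mathsf d(o,\cdot)^2)$ for a fixed point $o$.
\end{proof}

\begin{corollary}[The IPMF conjecture]\label{cor:linear}
Let $\mu,\nu$ be probability measures on $\R^d$ with finite second moments, and let the reference be Brownian motion with any volatility $\varepsilon>0$. Then every run of IPMF converges to the Schr\"odinger bridge. The convergence is in total variation on every grid with at least one interior time, and weak in continuous time.
\end{corollary}

The same conclusion holds for the kinetic reference $dY_t=V_t\,dt$, $dV_t=-(aY_t+cV_t)\,dt+\sqrt\varepsilon\,dB_t$, since its Gramian is invertible. Case (ii) covers irreducible continuous-time chains on finite sets and Brownian motion on compact connected manifolds. It also covers the degenerate Brownian motion of a Carnot group, by the heat kernel bounds in \cite{vsc}.

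\subsection{A Degenerate Diffusion for Which Fitting Fails}\label{sec:counter}

On the torus $(\R/2\pi\mathbb Z)^2$, consider
\begin{equation}\label{eq:torus}
d\Theta_t=\cos V_t\,dt,\qquad dV_t=dB_t.
\end{equation}
The first two brackets of $\partial_v$ with the drift are $-\sin v\,\partial_\theta$ and $-\cos v\,\partial_\theta$. Hence H\"ormander's condition holds and the transition densities are smooth. Let $\mu=\nu$ be the uniform law. It is invariant, so the Schr\"odinger bridge is the stationary law $Q$ of \eqref{eq:torus}.

\begin{theorem}\label{thm:counter}
There are distinct couplings $\gamma_\kappa\in\Pi(\mu,\nu)$, $\kappa\in\R$, that are fixed by IPMF on every grid and in continuous time. Each has a density with respect to $Q_{01}$ that is bounded above and away from zero. Only $\gamma_0$ equals $Q_{01}$.
\end{theorem}

\begin{proof}
Let $D:=\int_0^1\cos V_t\,dt$. Since $|D|\le1<\pi$, it is determined by $\Theta_1-\Theta_0$ modulo $2\pi$. The image of $e^{\kappa D}Q$ under $(V_0,V_1)$ has a density bounded above and away from zero. By Theorem~\ref{thm:exist} there are $f,g>0$ such that $V_0$ and $V_1$ are uniform under
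\[
Q^\kappa:=f(V_0)\,e^{\kappa D}\,g(V_1)\,Q.
\]
The marginal equations show that $f$ and $g$ are bounded above and away from zero. For $\kappa=0$ we take $f=g=1$. The law $Q^\kappa$ is invariant under rotations of $\Theta$, so $\gamma_\kappa:=Q^\kappa_{01}$ belongs to $\Pi(\mu,\nu)$.

The density of $Q^\kappa$ is a function of the endpoints, so $Q^\kappa=P^{\gamma_\kappa}$. The density is also multiplicative in time, so $Q^\kappa$ is Markov and is fixed by the projection on any grid. Under $Q^\kappa$, the drift of $V$ is
\[
\partial_v\log\E^Q\Bigl[e^{\kappa\int_t^1\cos V_s\,ds}g(V_1)\Bigm|V_t=v\Bigr].
\]
This is already a function of time and the current state, so the projection in continuous time also fixes $Q^\kappa$. The restarts have no effect because the marginals are correct. Finally, $D$ is not almost surely a function of $(V_0,V_1)$, so the $\gamma_\kappa$ are distinct.
\end{proof}

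\section{Uniform Convergence and Vanishing Marginal Errors}\label{sec:tools}

We do not look for a single quantity that decreases along \eqref{eq:ipmf}. We show that the restarts eventually become negligible, and that a fixed number of steps of $\Phi$ brings every coupling close to $\pi^*$. The results of this section hold in both settings.

\begin{theorem}[Uniform convergence of IMF]\label{thm:uniform}
There are finite numbers $\epsilon_k\to0$, depending only on the reference, $\mu$, $\nu$ and $\tau$, such that
\[
\sup_{\pi\in\Pi(\mu,\nu)}\KL{\Phi^k\pi}{\pi^*}\le\epsilon_k,\qquad k\ge1.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:uniform}.
\end{proof}

In particular, the bound does not deteriorate when the grid is refined. The next result concerns couplings with arbitrary marginals. Its first part says that the endpoints of $\Phi\pi$ cannot nearly agree on a nontrivial event.

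\begin{proposition}[Mixing and continuity]\label{prop:phi}
Let $\mathcal K$ be a tight family of probability measures on $E\times E$ on which $\Phi$ is defined.
\begin{enumerate}
\item[(i)] For each $c\in(0,1/2)$ there is $\kappa(c)>0$ such that
\[
(\Phi\pi)\bigl(\one_{S_0}(X_0)\ne\one_{S_1}(X_1)\bigr)\ge\kappa(c)
\]
for all $\pi\in\mathcal K$ and all Borel sets $S_0,S_1$ with $c\le\pi(E\times S_1)\le1-c$.
\item[(ii)] On a grid, $\|\Phi\pi-\Phi\pi'\|\le(2N+1)\|\pi-\pi'\|$. In continuous time, $\Phi$ is weakly continuous on the set of probability measures with a finite first moment.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:phi}.
\end{proof}

Neither part requires a uniform moment bound. The reason is geometric. A bridge between distant endpoints moves fast, but the length of its mean path inside a fixed ball is bounded independently of the endpoints.

\begin{theorem}[The restarts vanish]\label{thm:marginal}
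Every run is tight and satisfies
\[
\|\pi_{n+1}-\Phi\pi_n\|=\|\rho_n-q_n\|\longrightarrow0.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:marginal}.
\end{proof}

Appendix~\ref{app:main} combines these three results to prove Theorems~\ref{thm:grid} and~\ref{thm:cont}.

\section{Conclusion}

We proved that IPMF converges to the Schr\"odinger bridge for all marginals with finite second moments and all controllable linear references. We also showed that it can fail for a hypoelliptic reference whose transition densities vanish somewhere. Our theorems concern exact projections and give no explicit rate. Marginals with infinite second moments, and nonlinear references in continuous time, are not covered.

\section{Impact Statement}

This is a theoretical analysis of an existing training procedure, and it introduces no new model or data.

\appendix

\section{Background Results}\label{app:background}

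Besides standard facts on relative entropy and on SDEs with locally Lipschitz coefficients, we use two theorems.

\begin{theorem}[Schr\"odinger system; \cite{rt}, {\cite[Section 4]{nutz}}]\label{thm:exist}
Let $r$ be measurable, bounded and strictly positive, with $\log r\in L^1(\mu\otimes\nu)$. Then $\KL{\pi}{\mu\otimes\nu}-\int\log r\,d\pi$ has a unique minimizer over $\Pi(\mu,\nu)$, and the minimizer has the form \eqref{eq:star}.
\end{theorem}

\begin{theorem}[Mimicking; {\cite[Corollary 3.7]{brunick}}]\label{thm:mimic}
Let $dX_t=\beta_t\,dt+\sigma\,dB_t$ on $[0,1]$, where $\beta$ is adapted, $\E\int_0^1|\beta_t|\,dt<\infty$, and $\sigma$ is any constant matrix. Then the SDE with drift $\E[\beta_t\mid X_t=z]$ and coefficient $\sigma$ has a weak solution with the same one-time marginals as $X$.
\end{theorem}

\section{The Markovian Projection for Linear References}\label{app:linear}

Assumption~\ref{ass:lin} holds throughout this section.

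\subsection{Construction}

Let $\Lambda_s:=\Gamma_s^{-1/2}e^{As}$. The squared Frobenius norm of $\Lambda_s\sigma$ is $\operatorname{tr}(\Gamma_s^{-1}\dot\Gamma_s)=\frac{d}{ds}\log\det\Gamma_s$. The function $\det\Gamma_s$ is analytic and positive for $s>0$, so it vanishes to finite order at $0$. Also $|\Gamma_s|\le Cs$. Hence
\begin{equation}\label{eq:Lambda}
|\Lambda_s\sigma|^2\le C/s,\qquad|\Lambda_s^{-1}|^2\le Cs,\qquad0<s\le1.
\end{equation}

Write $\xi=(x,y)$ for the endpoints. Under $P^\pi$ we have $X_t=m_t(\xi)+G_t$, where
\[
m_t(\xi):=e^{At}x+\Gamma_te^{A^\top(1-t)}\Gamma_1^{-1}(y-e^Ax)
\]
and $G$ is an independent bridge from $0$ to $0$. For $0<t<1$, the variable $G_t$ has a Gaussian density $\varphi_t$. The bridge drift is affine in $X_t$ and has mean $\dot m_t$ given $\xi$. Therefore
\[
AX_t+\sigma U_t=\dot m_t+F_tG_t,\qquad F_t:=A-\sigma\sigma^\top\Lambda_{1-t}^\top\Lambda_{1-t}.
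\]
Under the reference, $X_1-e^{A(1-t)}X_t$ has covariance $\Gamma_{1-t}$, and conditioning on $X_1$ reduces this covariance. Thus $\E|\Lambda_{1-t}G_t|^2\le d$, and \eqref{eq:Lambda} yields
\begin{equation}\label{eq:FG}
\E|F_tG_t|\le C(1-t)^{-1/2}.
\end{equation}
Since also $|\dot m_t|\le C|\xi|$, the drift is integrable when $\pi$ has a finite first moment. Theorem~\ref{thm:mimic} then gives a solution of \eqref{eq:proj} with the marginals of $P^\pi$. Its drift is $v_t=j_t/p_t$, where
\[
p_t(z)=\int\varphi_t(z-m_t)\,d\pi,\qquad j_t(z)=\int j_t^\xi(z)\,d\pi,\qquad
j_t^\xi(z):=\bigl(\dot m_t+F_t(z-m_t)\bigr)\varphi_t(z-m_t).
\]
By dominated convergence, $v$ and $\nabla v$ are continuous on $(0,1)\times\R^d$. Pathwise uniqueness therefore holds on each $[s,t]\subset(0,1)$. On such an interval the solution is a function of $X_s$ and the later Brownian increments, and its law is determined by $p_s$. Continuity of paths extends uniqueness and the Markov property to $[0,1]$.

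\subsection{Drift Estimates without Moment Bounds}

For a tight family $\mathcal K$, set
\[
\vartheta(\delta):=\sqrt\delta+\sup_{\pi\in\mathcal K}\int\min(1,\delta|\xi|)\,d\pi.
\]
Tightness gives $\vartheta(\delta)\to0$ as $\delta\to0$.

\begin{lemma}\label{lem:flux}
Let $\pi\in\mathcal K$ have a finite first moment, let $R\ge1$, and let $J\subset[0,1]$ be an interval. Then
\begin{equation}\label{eq:fluxa}
\E^{M^\pi}\int_J|v_t(X_t)|\,\one_{\ball_R}(X_t)\,dt\le CR\,\vartheta(|J|).
\end{equation}
If $J$ lies in a compact interval $J_0\subset(0,1)$, then, with $C'$ depending only on the reference, $\mathcal K$, $J_0$ and $R$,
\begin{equation}\label{eq:fluxb}
\sup_\xi\int_J\|j_t^\xi\|_{C^1(\ball_R)}\,dt\le C',\qquad
\int_J\|v_t\|_{C^1(\ball_R)}\,dt\le C'\vartheta(|J|).
\end{equation}
\end{lemma}

\begin{proof}
The coordinates of $t\mapsto\dot m_t(\xi)$ lie in a fixed finite-dimensional space of entire functions. The nonzero elements of this space have a bounded number of zeros in $[0,1]$. Otherwise a normalized sequence with more and more zeros would have a nonzero limit, contradicting Hurwitz's theorem. Each coordinate $m^i$ thus has a bounded number of intervals of monotonicity. For nonincreasing $h\ge0$, a change of variables on these intervals gives, uniformly in $\xi$,
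\begin{equation}\label{eq:length}
\int_0^1|\dot m_t|\,h(|m_t|)\,dt\le\sum_i\int_0^1|\dot m^i_t|\,h(|m^i_t|)\,dt\le C\int_0^\infty h.
\end{equation}

Let $\bar G:=\sup_t|G_t|$, which is integrable. Since $M^\pi_t=P^\pi_t$, Jensen's inequality bounds the left side of \eqref{eq:fluxa} by
\[
\E\int_J|\dot m_t|\,\one\{|m_t|\le R+\bar G\}\,dt+\int_J\E|F_tG_t|\,dt.
\]
The first time integral is at most $C(R+\bar G)$ by \eqref{eq:length}, and it is also at most $C|J||\xi|$. Its average over $G$ is therefore at most $CR\min(1,|J||\xi|)$. The second term is at most $C\sqrt{|J|}$ by \eqref{eq:FG}. This proves \eqref{eq:fluxa}.

For $t\in J_0$, Gaussian decay gives $\|j_t^\xi\|_{C^1(\ball_R)}\le C'(1+|\dot m_t|e^{-|m_t|})$. By \eqref{eq:length}, the integral of this bound over $J$ is at most $C'(|J|+\min(1,|J||\xi|))$. On $J_0\times\ball_R$ we have $|\nabla p_t|\le C'$ and, by tightness, $p_t\ge1/C'$. Both parts of \eqref{eq:fluxb} follow.
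\end{proof}

\section{Proofs of the Results in Section~\ref{sec:tools}}

\subsection{Auxiliary Results}

For $\pi\in\Pi(\mu,\nu)$, let $H(\pi):=\KL{\pi}{\pi^*}$. Let $I(\pi)$ be the conditional mutual information of $X_0$ and $X_1$ given $X_\tau$ under $P^\pi$. Finally, set
\[
L(\pi):=\KL{P^\pi_{0\tau}}{P^*_{0\tau}}+\KL{P^\pi_{\tau1}}{P^*_{\tau1}}-\KL{P^\pi_\tau}{P^*_\tau}.
\]

\begin{lemma}\label{lem:L}
The three terms of $L$ are finite, and $0\le L\le C_0:=4\int W_0\,d\mu+4\int W_1\,d\nu$. If $\gamma_n\in\Pi(\mu,\nu)$ and $\|\gamma_n-\pi^*\|\to0$, then $L(\gamma_n)\to0$.
\end{lemma}

\begin{proof}
Draw $X\sim\mu$. Given $X$, draw $(Y,Y^*)$ from a maximal coupling of $\pi(\cdot\mid X)$ and $\pi^*(\cdot\mid X)$. The event $\{Y\ne Y^*\}$ has probability $\|\pi-\pi^*\|/2$. Joint convexity of relative entropy and \eqref{eq:W} give
\[
\KL{P^\pi_{0\tau}}{P^*_{0\tau}}\le\E\bigl[\bigl(2W_0(X)+W_1(Y)+W_1(Y^*)\bigr)\one\{Y\ne Y^*\}\bigr].
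\]
The laws of $X$, $Y$ and $Y^*$ do not depend on $\pi$. Hence the right side is at most $C_0/2$ and tends to zero with $\|\pi-\pi^*\|$. The second term of $L$ is symmetric. The third is at most the first by data processing.
\end{proof}

\begin{lemma}\label{lem:dissipation}
For $\pi\in\Pi(\mu,\nu)$, we have $H(\pi)=I(\pi)+L(\pi)$ and $H(\Phi\pi)\le L(\pi)$.
\end{lemma}

\begin{proof}
Write $P:=P^\pi$ and $M:=M^\pi$. Under $P^*$ the endpoints are independent given $X_\tau$. For any law $Q$ of $(X_0,X_\tau,X_1)$, the chain rule therefore gives
\begin{equation}\label{eq:chain}
\KL{Q}{P^*_{0\tau1}}+\KL{Q_\tau}{P^*_\tau}
=I_Q(X_0;X_1\mid X_\tau)+\KL{Q_{0\tau}}{P^*_{0\tau}}+\KL{Q_{\tau1}}{P^*_{\tau1}}.
\end{equation}
For $Q=P_{0\tau1}$ the first term is $H(\pi)$, because $P$ and $P^*$ have the same bridges. This proves the identity. For $Q=M_{0\tau1}$ the mutual information vanishes and $Q_\tau=P_\tau$. By data processing, the inequality follows once we show that
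\begin{equation}\label{eq:half}
\KL{M_{st}}{P^*_{st}}\le\KL{P_{st}}{P^*_{st}}\qquad\text{for }(s,t)\in\{(0,\tau),(\tau,1)\}.
\end{equation}
Let $J=[s,t]$, intersected with the grid if there is one. Given $(X_s,X_t)$, both $P$ and $P^*$ follow the reference bridge on $J$. Hence the right side of \eqref{eq:half} equals $\KL{P_J}{P^*_J}$, and it suffices to prove
\begin{equation}\label{eq:J}
\KL{M_J}{P^*_J}\le\KL{P_J}{P^*_J}.
\end{equation}

On a grid, expand both sides by the chain rule. The transitions of $P^*$ depend only on the current state. Those of $M$ are averages of those of $P$ over the earlier states. Convexity gives \eqref{eq:J}.

In continuous time, first let $J=[s,t]\subset(0,1)$, and assume that the right side of \eqref{eq:J} is finite. Let $u^*,v^*$ be defined from $\pi^*$ as in \eqref{eq:proj}. Since $P^*$ is Markov, $dB^*:=\sigma^\dagger(dX-v^*dt)$ defines a $P^*$-Brownian motion in the filtration of $X$. Under $P$ we have $dB^*=(U-u^*)\,dt+dB$. Put $\theta:=(u-u^*)\one_{\ball_R}$, which is bounded on $J\times\R^d$, and set
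\[
Z:=\int_J\theta\cdot dB^*-\frac12\int_J|\theta|^2,
\]
with all functions evaluated along $X$. Then $\E^{P^*}[e^Z\mid X_s]=1$, and $\E^PZ=\frac12\E^P\int_J|\theta|^2$ by the definition of $u$. Apply the Donsker--Varadhan inequality conditionally on $X_s$, and let $R\to\infty$. This gives
\[
\KL{P_J}{P^*_J}\ge\KL{P_s}{P^*_s}+\frac12\,\E^P\int_J|u-u^*|^2.
\]
The right side depends on $P$ only through $u$ and the one-time marginals, which $M$ shares. It bounds $\KL{M_J}{P^*_J}$ from above, by Girsanov's theorem up to the exit time from $\ball_R$ followed by $R\to\infty$. This proves \eqref{eq:J} for interior intervals. Now let $J$ increase to $(0,\tau]$ or $[\tau,1)$. Relative entropy converges along increasing $\sigma$-fields and the paths are continuous, so \eqref{eq:J} holds on $[0,\tau]$ and $[\tau,1]$.
\end{proof}

The next lemma is a stable form of the fact that a Markov mixture of bridges is a Schr\"odinger bridge \cite{lrz,gushchin}. Its second step is related to the stability results of \cite{nutzwiesel}.

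\begin{lemma}\label{lem:rigid}
If $\gamma_n\in\Pi(\mu,\nu)$ and $I(\gamma_n)\to0$, then $\|\gamma_n-\pi^*\|\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: approximate product form.} Let $p^n$ be the density of $P^{\gamma_n}_\tau$. Given $X_\tau=z$, the endpoints have law $b_\tau(z\mid\cdot)\gamma_n/p^n(z)$. Its marginals satisfy $\mu_n^z\ll\mu$ and $\nu_n^z\ll\nu$. Pinsker's and Jensen's inequalities give
\[
\int\bigl\|b_\tau(z\mid\cdot)\gamma_n-p^n(z)\,\mu_n^z\otimes\nu_n^z\bigr\|\,\lambda(dz)\le\sqrt{2I(\gamma_n)}.
\]
Fix a compact set $S$ with $0<\lambda(S)<\infty$. There are $z_n\in S$ with $p^n(z_n)<\infty$ at which the integrand tends to zero. For compact $K\subset E$, the function $b_\tau$ is bounded away from zero on $S\times K\times K$. Hence
\[
\Bigl\|\one_{K\times K}\Bigl(\gamma_n-\frac{p^n(z_n)\,\mu_n^{z_n}\otimes\nu_n^{z_n}}{b_\tau(z_n\mid\cdot)}\Bigr)\Bigr\|\longrightarrow0.
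\]
This remains true along sufficiently slowly increasing compact sets $K_n$ with $\mu(K_n),\nu(K_n)\to1$. Now $1/b_\tau(z_n\mid x,y)$ is the product of $r(x,y)$, a function of $x$, and a function of $y$. By \eqref{eq:star}, there are therefore $\alpha_n,\beta_n:E\to[0,\infty)$ such that
\[
\eta_n:=\|\gamma_n-\alpha_n(x)\beta_n(y)\,\pi^*\|\longrightarrow0.
\]

\emph{Step 2: the factors converge.} We have $\mu(\alpha_n=0)\le\eta_n$. For large $n$ we may thus move a constant between the factors so that $1$ is a $\mu$-median of $\alpha_n$. The function
\[
\psi_n(x,y):=\frac{\alpha_n(x)}{1+\alpha_n(x)}-\frac1{1+\beta_n(y)}=\frac{\alpha_n\beta_n-1}{(1+\alpha_n)(1+\beta_n)}
\]
satisfies $|\psi_n|\le1$. It has the same integral under $\gamma_n$ and $\pi^*$, since these have the same marginals. Consequently,
\[
\int\frac{(\alpha_n\beta_n-1)^2}{(1+\alpha_n)(1+\beta_n)}\,d\pi^*=\int\psi_n\,d(\alpha_n\beta_n\pi^*-\gamma_n)\le\eta_n.
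\]
Since $\mu\otimes\nu\ll\pi^*$, the integrand $(\alpha_n\beta_n-1)\psi_n$ tends to zero in $\mu\otimes\nu$-probability. For $\eta\in(0,1)$, it is at least $\eta^2/6$ on each of the rectangles
\[
\{\alpha_n\ge1\}\times\{\beta_n\ge1+\eta\},\qquad\{\alpha_n\le1\}\times\{\beta_n\le1-\eta\}.
\]
The first factor of each rectangle has $\mu$-measure at least $1/2$, so $\beta_n\to1$ in $\nu$-probability. Convergence of the integrand then forces $\alpha_n\to1$ in $\mu$-probability. Finally $\int\alpha_n\beta_n\,d\pi^*\to1$, so Scheff\'e's lemma gives $\alpha_n\beta_n\to1$ in $L^1(\pi^*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\begin{proof}
Let $\omega(\eta):=\sup\{L(\gamma):\gamma\in\Pi(\mu,\nu),\ I(\gamma)\le\eta\}$. Lemmas~\ref{lem:L} and~\ref{lem:rigid} show that $\omega\le C_0$ and that $\omega(\eta)\to0$ as $\eta\to0$. For $\pi\in\Pi(\mu,\nu)$, Lemma~\ref{lem:dissipation} gives $H(\Phi\pi)\le C_0$ and
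\[
H(\Phi^{i+1}\pi)\le L(\Phi^i\pi)=H(\Phi^i\pi)-I(\Phi^i\pi),\qquad i\ge1.
\]
Thus some $i\in\{1,\dots,k\}$ satisfies $I(\Phi^i\pi)\le C_0/k$. For this $i$,
\[
H(\Phi^{k+1}\pi)\le H(\Phi^{i+1}\pi)\le L(\Phi^i\pi)\le\omega(C_0/k).
\]
Take $\epsilon_1:=C_0$ and $\epsilon_{k+1}:=\omega(C_0/k)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:phi}}\label{app:phi}

\begin{proof}[Proof of part (i)]
For an interior time $s$, let $\psi(z):=M^\pi(X_1\in S_1\mid X_s=z)$. The endpoints are independent given $X_s$. Hence the probability in the statement is at least
\[
\int\min(\psi,1-\psi)\,p_s\,d\lambda,
\]
and we bound this integral from below.

\emph{Grid setting.} Take $s=t_N$, so that $M^\pi_{s1}=P^\pi_{s1}$. Choose a compact $K\subset E\times E$ with $\pi(K^c)\le c/2$ for all $\pi\in\mathcal K$, and a compact $S\subset E$ with $0<\lambda(S)<\infty$. For $z\in S$,
\[
\psi(z)p_s(z)=\int_{E\times S_1}b_s(z\mid x,y)\,d\pi\ge\frac c2\min_{S\times K}b_s>0.
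\]
The same bound holds for $(1-\psi)p_s$. Integrating over $S$ proves the claim.

\emph{Continuous setting.} Take $s=1/2$. Choose $R_0\ge1$ with $P^\pi_s(\ball_{R_0}^c)\le c/2$ for all $\pi\in\mathcal K$, and let $R:=R_0+4$. By \eqref{eq:fluxb}, there is $\delta\in(0,1/4]$ such that, for $J=[s,s+\delta]$ and all $\pi\in\mathcal K$,
\[
\int_J\|v_t\|_{C^1(\ball_R)}\,dt\le1,\qquad\Pr\Bigl(\sup_{t\in J}|\sigma(B_t-B_s)|>1\Bigr)\le\frac1{16}.
\]
Let $Q_z$ be the law at time $s+\delta$ of the solution of \eqref{eq:proj} started from $z$ at time $s$, with a cemetery state in case of explosion. By the Markov property, $\psi$ has a version $\psi(z)=\int\psi'\,dQ_z$ with $0\le\psi'\le1$. We claim that there is $\eta\in(0,1)$, independent of $\pi$ and $S_1$, such that
\begin{equation}\label{eq:equi}
|\psi(z)-\psi(z')|\le1/8\qquad\text{for }z,z'\in\ball_{R_0}\text{ with }|z-z'|\le\eta.
\end{equation}

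Let $X$ start from $z$, and let $T$ be the first time at which $|X|=R_0+3$. Then $\Pr(T\le s+\delta)\le1/16$. Let $X'$ start from $z'$ and solve the same equation, with the same Brownian motion and an added drift $\sigma\theta_t$. Here
\[
\theta_t:=-\sigma^\top\Lambda^\top\Lambda\Delta_t\,\one\{t<T\},\qquad\Delta:=X'-X,\qquad\Lambda:=\Lambda_{s+\delta-t}.
\]
Differentiating $Y_a:=\Lambda_a^\top\Lambda_a$ gives $\frac d{da}Y_a=A^\top Y_a+Y_aA-Y_a\sigma\sigma^\top Y_a$. Let $\ell_t$ be the Lipschitz constant of $u_t$ on $\ball_R$. Since $u_t(z)=\sigma^\dagger(v_t(z)-Az)$, we have $\int_J\ell_t\,dt\le C$. As long as $t<T\wedge(s+\delta)$ and $|\Delta_t|\le1$, \eqref{eq:Lambda} gives
\[
\frac d{dt}|\Lambda\Delta_t|^2
=-|\theta_t|^2+2\bigl\langle\Lambda\Delta_t,\Lambda\sigma\bigl(u_t(X'_t)-u_t(X_t)\bigr)\bigr\rangle
\le-|\theta_t|^2+C\ell_t|\Lambda\Delta_t|^2.
\]
Gronwall's inequality and \eqref{eq:Lambda} yield
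\[
|\Lambda\Delta_t|^2+\int_s^t|\theta|^2\le C|\Lambda_\delta|^2\eta^2,\qquad
|\Delta_t|^2\le C(s+\delta-t)|\Lambda_\delta|^2\eta^2.
\]
For small $\eta$, the bound $|\Delta_t|<1$ therefore persists up to $T\wedge(s+\delta)$. Moreover, $X'_{s+\delta}=X_{s+\delta}$ on $\{T>s+\delta\}$. The energy of $\theta$ has a deterministic bound, so Girsanov's theorem applies. Together with Pinsker's inequality, it shows that the law of $X'_{s+\delta}$ is within $C|\Lambda_\delta|\eta$ of $Q_{z'}$ in total variation. Making this at most $1/16$ proves \eqref{eq:equi}.

Recall that $\int\psi p_s\in[c,1-c]$. If $\psi\le1/2$ throughout $\ball_{R_0}$, or $\psi\ge1/2$ throughout $\ball_{R_0}$, then $\int\min(\psi,1-\psi)p_s\ge c/2$. Otherwise, moving along a segment in steps of length at most $\eta$, we find $z\in\ball_{R_0}$ with $|\psi(z)-1/2|\le1/8$. Then $\min(\psi,1-\psi)\ge1/4$ on $(z+\ball_\eta)\cap\ball_{R_0}$. The volume of this set is bounded below, and so is $p_s$ on $\ball_{R_0}$, uniformly over $\mathcal K$. This proves (i).
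\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{Grid setting.} Let $\epsilon:=\|\pi-\pi'\|$. The one-time laws and the consecutive-pair laws of the two chains differ by at most $\epsilon$. Their transition kernels at $t_i$ therefore satisfy $\|M^\pi_{t_i}\otimes(K_i-K_i')\|\le2\epsilon$. Replace $K_N,\dots,K_1$ by $K'_N,\dots,K'_1$ in this order, and then replace the law of the first pair. The total change is at most $(2N+1)\epsilon$.

\emph{Continuous setting.} Let $\gamma_n\to\gamma$ weakly, all with finite first moments. These measures form a tight family. For $\phi\in C_c^2(\R^d)$, It\^o's formula and \eqref{eq:fluxa} give, under each of the corresponding projections,
\begin{equation}\label{eq:boundary}
\E|\phi(X_s)-\phi(X_0)|+\E|\phi(X_1)-\phi(X_{1-s})|\le C_\phi\,\vartheta(s).
\end{equation}

Fix $J=[s,1-s]$ and $R\ge1$. Write $p^n,j^n,v^n$ for the objects defined by $\gamma_n$, and $p,j,v$ for those defined by $\gamma$. Then $p^n\to p$ pointwise and boundedly on $J\times\R^d$. By Scheff\'e's lemma, $p^n_s\to p_s$ in $L^1(\R^d)$.

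Let $\chi(\xi)\in[0,1]$ be continuous with compact support. Then $\int\chi j^\xi\,d\gamma_n\to\int\chi j^\xi\,d\gamma$ pointwise and boundedly on $J\times\ball_R$. By the first part of \eqref{eq:fluxb}, the remainders have $L^1(J\times\ball_R)$ norm at most $C\int(1-\chi)\,d(\gamma_n+\gamma)$. Tightness makes this uniformly small for a suitable $\chi$. Hence $j^n\to j$ in $L^1(J\times\ball_R)$. Since $(v^n-v)p^n=j^n-j+v(p-p^n)$ and $v$ is bounded on $J\times\ball_R$,
\begin{equation}\label{eq:driftconv}
\int_J\int_{\ball_R}|v^n-v|\,p^n\,dz\,dt\longrightarrow0.
\end{equation}

Realize $X^n\sim M^{\gamma_n}_J$ and $X\sim M^\gamma_J$ with the same Brownian motion and with maximally coupled initial values. Suppose that $X^n_s=X_s$. Until either process leaves $\ball_R$, Gronwall's inequality gives
\[
|X^n_t-X_t|\le C_R\int_J|v^n_a-v_a|(X^n_a)\,\one_{\ball_R}(X^n_a)\,da,
\]
where $C_R$ depends only on the Lipschitz constant of $v$ on $J\times\ball_R$. The right side tends to zero in $L^1$ by \eqref{eq:driftconv}. If it is less than $1$ and $\sup_J|X|\le R-1$, neither process leaves $\ball_R$. Since $R$ is arbitrary, $\sup_J|X^n-X|\to0$ in probability.

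Thus $\E[\phi(X^n_s)\phi'(X^n_{1-s})]\to\E[\phi(X_s)\phi'(X_{1-s})]$ for all $\phi,\phi'\in C_c^2(\R^d)$. Using \eqref{eq:boundary} and letting $s\to0$, we obtain $\int\phi\otimes\phi'\,d(\Phi\gamma_n)\to\int\phi\otimes\phi'\,d(\Phi\gamma)$. Since $\Phi\gamma$ is a probability measure, this is weak convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:marginal}}\label{app:marginal}

\begin{proof}
The equality in the statement follows from \eqref{eq:ipmf}. For $n\ge1$, the marginals of $\Phi\pi_n$ are $q_n$ and $\rho_{n+1}$. Let $K_n$ be its conditional kernel from the endpoint with law $q_n$ to the other endpoint. Then
\begin{equation}\label{eq:kernel}
\rho_{n+1}=q_nK_n,\qquad q_{n+1}=\rho_nK_n.
\end{equation}

\emph{Step 1: tightness.} For $a\ge1$, set
\[
e_n(a):=(q_n-a\rho_n)^+(E)+(\rho_n-aq_n)^+(E).
\]
A Markov kernel cannot increase the mass of the positive part of a signed measure. By \eqref{eq:kernel}, $e_n(a)$ is therefore nonincreasing in $n\ge1$. Since $\rho_1\ll q_1$, we have $q_2\ll\rho_2$. Also $\rho_2\ll q_2$ by the definition of a run. Thus $e_2(a)\to0$ as $a\to\infty$. For $n\ge2$ and every Borel set $S$,
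\[
q_n(S)\le a\rho_n(S)+e_2(a).
\]
It follows that the run is tight, that $q_n\ll\rho_n$, and that the densities $dq_n/d\rho_n$ are uniformly integrable.

\emph{Step 2: consecutive density ratios are close.} Let $h_n:=\int\sqrt{d\rho_n\,dq_n}\le1$ be the Hellinger affinity. It is nondecreasing for $n\ge1$ by \eqref{eq:kernel}, so $h_{n+1}-h_n\to0$. Let $n$ be odd. Under $\Phi\pi_n$, define
\[
w_n:=\frac{d\mu}{dq_n}(X_0),\qquad w_n':=\E[w_n\mid X_1]=\frac{dq_{n+1}}{d\nu}(X_1).
\]
Then $w_n'>0$ almost surely, $\E\sqrt{w_n}=h_n$, and $\E\sqrt{w_n'}=h_{n+1}$. Expanding the square and conditioning on $X_1$ gives
\[
\E\,\frac{(\sqrt{w_n}-\sqrt{w_n'})^2}{\sqrt{w_n'}}=2(h_{n+1}-h_n).
\]
By the Cauchy--Schwarz inequality, $\E|\sqrt{w_n}-\sqrt{w_n'}|\le\sqrt{2(h_{n+1}-h_n)}\to0$.

\emph{Step 3: the ratios become constant.} Let $T_n(l):=\Pr(\sqrt{w_n'}>l)$. For each $l\ge0$, the event $\{\sqrt{w_n}>l\}$ depends only on $X_0$, and $\{\sqrt{w_n'}>l\}$ depends only on $X_1$. Apply Proposition~\ref{prop:phi}(i) to these events, with $\mathcal K=\{\pi_n\}$, and integrate over $l$. For every $c\in(0,1/2)$ this gives
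\[
\kappa(c)\,\mathrm{Leb}\{l\ge0:c\le T_n(l)\le1-c\}\le\E|\sqrt{w_n}-\sqrt{w_n'}|\longrightarrow0.
\]
Thus the distance between any two fixed quantiles of $\sqrt{w_n'}$ tends to zero. If $l_n$ is a median, then $\sqrt{w_n'}-l_n\to0$ in probability, and $l_n\le\sqrt2$ by Markov's inequality. The variables $w_n'$ are uniformly integrable and have mean $1$. Hence $l_n\to1$ and $\|q_{n+1}-\nu\|=\E|w_n'-1|\to0$ along odd $n$. Since $\|q_n-\rho_n\|=e_n(1)$ is nonincreasing, the whole sequence tends to zero.
\end{proof}

\section{Proofs of the Convergence Theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Let $\delta_n:=\|\rho_n-q_n\|$, which tends to zero by Theorem~\ref{thm:marginal}. For $n\ge1$, one marginal of $\pi_n$ is correct and the other is $q_n$. Gluing $\pi_n$ to a maximal coupling of $q_n$ and $\rho_n$ gives $\gamma_n\in\Pi(\mu,\nu)$ with $\|\pi_n-\gamma_n\|\le\delta_n$. Fix $k\ge1$. By Proposition~\ref{prop:phi}(ii) and induction,
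\[
\|\pi_{n+k}-\Phi^k\gamma_n\|\le(2N+1)^k\Bigl(\delta_n+\sum_{i=0}^{k-1}\delta_{n+i}\Bigr),
\]
which tends to zero as $n\to\infty$. Theorem~\ref{thm:uniform} and Pinsker's inequality give $\limsup_n\|\pi_n-\pi^*\|\le\sqrt{2\epsilon_k}$. Now let $k\to\infty$. The equality in the statement holds because $P^{\pi_n}$ and $P^*$ have the same bridges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
By Theorem~\ref{thm:marginal}, the run is tight and all of its weak limit points belong to $\Pi(\mu,\nu)$. In particular, they have finite first moments. Suppose that $\pi_{n_j}\to\pi_\infty$, and fix $k\ge1$. After passing to a subsequence, $\pi_{n_j-k}\to\gamma$ for some $\gamma\in\Pi(\mu,\nu)$. Since $\|\pi_{n+1}-\Phi\pi_n\|\to0$, Proposition~\ref{prop:phi}(ii) gives $\pi_{n_j-k+i}\to\Phi^i\gamma$ for $i=1,\dots,k$ in turn. Thus $\pi_\infty=\Phi^k\gamma$, and $\KL{\pi_\infty}{\pi^*}\le\epsilon_k$ by Theorem~\ref{thm:uniform}. As $k$ is arbitrary, $\pi_\infty=\pi^*$. Hence $\pi_n\to\pi^*$ weakly.

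Finally, $P^\pi$ is the law of $m(\xi)+G$, where $\xi\sim\pi$ is independent of $G$. The map $\xi\mapsto m(\xi)$ is continuous into $C([0,1];\R^d)$, so $P^{\pi_n}\to P^*$ weakly.
\end{proof}

\end{document}
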